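\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Alpha}{Alpha}
\newcommand{\dataset}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}

\newtheorem*{thma}{Theorem A}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\title{The possible bars of a kernel density estimator on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carlsson and DePaul \cite{CD} model a spherical point cloud by the super-level sets of $f(x)=\sum_i a_i\max(x\cdot x_i,0)^t$. We ask which bars can appear in the resulting barcode when the total weight is one, while the data and the dimension are arbitrary. For $t\geq 2$, homology in degree $k$ can occur at every level below $(1+\frac{k+1}{t-1})^{-t/2}$ and at no level above it. We also find the highest birth level compatible with a given death level, to within a factor of $1.6$. For $1<t<2$ the threshold disappears, and we prove a different two-sided estimate. For antipodally symmetric data, we obtain the exact bound on the birth levels of the infinite bars in projective space. As an application, a degree $k$ class that persists in an alpha complex from radius $r$ to radius $r'$ requires at least $(r'/r)^k$ vertices, in any dimension.
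\end{abstract}

\section{Introduction}

Consider points $\dataset=\{x_i\}_{i=1}^N$ on the unit sphere $S^{d-1}$, with weights $a_i>0$, and fix an exponent $t>1$. Writing $u_+=\max(u,0)$, the associated cosine similarity estimator and its super-level sets are
\begin{equation}
\label{eq:kde}
f(x)=\sum_i a_i\,(x\cdot x_i)_+^t,\qquad X_b=\{x\in S^{d-1}:f(x)\geq b\}.
\end{equation}
We always normalize by $\sum_i a_i=1$, so that $0\leq f\leq 1$.

Building on the Gaussian case \cite{CC}, Carlsson and DePaul \cite{CD} showed that $\psi=\log f$ is $c$-convex for the cost $c(x,y)=-t\log (x\cdot y)_+$, and that the inclusions $\{\psi^c\geq \log b\}\subset X_b$ are homotopy equivalences. The smaller sets do not change when $\dataset$ is placed in a larger sphere, which makes it practical to model them by alpha complexes. The two filtrations have the same barcode, and it depends only on $t$, the weights and the inner products $x_i\cdot x_j$.

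Since the dimension plays no part in this construction, one can ask what restricts the barcode when both $d$ and $N$ are left free. How high can the cutoff $b$ be if $X_b$ is to have a $k$-dimensional hole? If the hole is born at level $b$, how far down can it survive?

We have not found these questions in the literature. The known restrictions on the shape of a sum of kernels count its modes or critical points in terms of $N$ and $d$ \cite{EFR,AEH,Ng,AR}. The statistical results compare its barcode with that of an underlying distribution \cite{PWZ,BMT}. Neither kind relates the degree of a bar to its height.

\subsection{Heights of bars}

We use reduced homology with coefficients in any fixed nonzero ring. For $0<\delta<1$, let $B_k(\delta)$ be the supremum of those $b\geq\delta$ for which
\[\tilde H_k(X_b)\rightarrow \tilde H_k(X_\delta)\]
is nonzero for some weighted point cloud in some dimension. Thus $B_k(\delta)$ is the highest birth level of a degree $k$ bar that is still alive at level $\delta$. The answer involves two constants,
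\begin{equation}
\label{eq:constants}
\lambda_k=\left(1+\frac{k+1}{t-1}\right)^{-t/2},\qquad
\omega_k=\frac{\Gamma(\frac{t+1}{2})\,\Gamma(\frac{k+1}{2})}{2\sqrt{\pi}\,\Gamma(\frac{t+k+1}{2})}.
\end{equation}
The second is the value of $f$ on a great $k$-sphere over which the data is spread uniformly.

\begin{thma}
The following hold, with no restriction on $d$ or $N$.
\begin{enumerate}
\item If $t\geq2$ and $b>\lambda_k$, then $\tilde H_j(X_b)=0$ for all $j\geq k$. For each $0<b<\lambda_k$, some point cloud has $\tilde H_k(X_b)\neq0$.
\item If $t\geq 2$, $k\geq1$ and $\delta<\lambda_k$, then
\[\omega_k\leq B_k(\delta)\,(1-\delta^{2/t})^{k/2}\leq 1.6\,\omega_k.\]
\item If $1<t<2$, then every degree occurs at every level $0<\delta<1$, and with $p=2/(2-t)$,
\[\omega_k\leq \frac{(B_k(\delta)^p-\delta^p)^{1/p}}{1-\delta}\leq 18\,\omega_k.\]
\item If $t>1$, $k\geq 1$ and $b>\omega_k$, then $X_b\cap(-X_b)$ admits an odd continuous map to $S^{k-1}$. The constant $\omega_k$ cannot be lowered.
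\end{enumerate}
\end{thma}

For example, the grid cell computation in \cite{CD} uses $t=1/0.09$, for which $(\lambda_0,\lambda_1,\lambda_2)\approx(0.59,0.37,0.24)$. With this kernel, no data set can exhibit a torus at a cutoff above $0.24$.

The first part starts from a bound on the number of nonnegative Hessian eigenvalues of $f$ in terms of its value. Deducing vanishing from such a bound is the method of Andreotti and Frankel \cite{AF}, developed for partial traces by Sha \cite{Sha} and Wu \cite{Wu}. An eigenvalue count of a similar kind on the sphere is used for another purpose in \cite{HOST}. That method only gives $j>k$. To reach the sharp degree $j=k$, we contract the data to a point inside a sphere of one higher dimension, a device familiar from the Kneser--Poulsen problem \cite{BC}. The function $f$ is not monotone during this motion, but its critical values are. The third part follows by applying the same argument to a modified kernel.

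For the second and fourth parts, we keep the data fixed and evolve the kernel by the heat equation of $S^k$, where $k$ is the degree rather than the ambient dimension. The level at which a $k$-cycle appears can only rise under this flow, while the estimator tends to the constant $\omega_k$. This is modeled on Huisken's monotonicity formula \cite{Hui} and on White's results about topological change under mean curvature flow \cite{Wh}.

The closest analogues we know concern submanifolds rather than densities. The first part resembles the sharp entropy bound of Hershkovits and White for self-shrinkers with nontrivial homology \cite{HW}. The second resembles the Gehring link inequality of Bombieri and Simon \cite{BS}, and the fourth resembles the volume bound for zero sets of odd maps \cite[Theorem 2.1]{AHK}. We do not use these results.

\subsection{Application to alpha complexes}

Bobrowski, Kahle and Skraba \cite{BKS} used the Federer--Fleming isoperimetric inequality to show that a degree $k$ class persisting in a \v{C}ech complex from radius $r$ to radius $r'$ needs at least a constant times $(r'/r)^k$ points. Their constant is allowed to depend on $k$ and on the dimension. In Section \ref{sec:app} we show that it can be taken to be $1$, which is optimal up to a factor polynomial in $k$. We also pass to the limit $t\to\infty$, and find that the threshold for Gaussian kernels is exactly $e^{-(k+1)/2}$.

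\section{Background on Morse theory}

This section collects the topological tools. General references are \cite{Mil} for Morse theory and \cite{Mat} for the index. We will use two standard facts about a $C^1$ function $g$ on a sphere.

\begin{itemize}
\item[(F1)] If $\ell$ is a regular value of $g$ and $g'$ is sufficiently $C^1$-close to $g$, then $\ell$ is regular for $g'$, and $\{g'\geq \ell\}\simeq\{g\geq\ell\}$. Indeed, for small $\eta>0$ both sets are deformation retracts of $\{g\geq \ell-\eta\}$, along a smooth vector field close to $\grad g$.
\item[(F2)] Suppose $g$ is definable in the o-minimal structure $\R_{\exp}$ \cite{Wil}, as is the case for \eqref{eq:kde}. Given $\ell$, every $\ell'<\ell$ sufficiently close to $\ell$ is a regular value, and $\{g\geq \ell'\}\simeq\{g\geq\ell\}$. This holds because $g$ has finitely many critical values, and becomes piecewise linear after a homeomorphism \cite{Cos}.
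\end{itemize}

\begin{defn}
For a smooth function $g$, let $n_+(g,x)$ be the number of nonnegative eigenvalues of the Hessian of $g$ at $x$. We call a space $A'$ a \emph{$k$-extension} of a subspace $A$ if it is homotopy equivalent, relative to $A$, to the result of attaching finitely many cells of dimension at most $k$ to $A$.
\end{defn}

\begin{defn}
The \emph{index} $\ind(A)$ of a closed set $A=-A\subset S^{d-1}$ is the least $n\geq -1$ for which there is an odd continuous map $A\to S^n$. For an even continuous function $g$ and $k\leq d-1$, we set
\[\mu_k(g)=\inf\{y:\ind\{g\geq y\}<k\}.\]
\end{defn}

The number $\mu_k(g)$ is monotone in $g$, and commutes with adding constants and multiplying by positive ones. In particular it is $1$-Lipschitz for the uniform norm. If $g$ is a quadratic form with eigenvalues $\sigma_0\geq\sigma_1\geq\cdots$, then $\mu_k(g)=\sigma_k$ by the Borsuk--Ulam theorem.

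We need Morse theory for families that are monotone only at their critical points.

\begin{lemma}
\label{lem:morse}
Let $F_s$, $0\leq s\leq1$, be a smooth family of functions on a sphere, with $0$ a regular value of $F_0$ and $F_1$, and let $A_s=\{F_s\geq0\}$. Suppose that
\[\partial_sF_s(x)>0\quad\mbox{and}\quad n_+(F_s,x)\leq k\]
whenever $F_s(x)=0$ and $\grad F_s(x)=0$. Then there is an isotopy $\Phi_s$ starting at the identity, with $\Phi_s(A_0)\subset A_s$, such that $A_1$ is a $k$-extension of $\Phi_1(A_0)$. If the $F_s$ are even, this holds equivariantly, with the cells attached in antipodal pairs.
\end{lemma}

\begin{proof}
By compactness, $\partial_sF_s+C|\grad F_s|^2>0$ on the zero set of $F$ for some constant $C$. Let $\Phi_s$ be the flow of $C\grad F_s$, and put $G_s=F_s\circ\Phi_s$. Then $\partial_sG_s>0$ on the whole zero set of $G$, so each function $s\mapsto G_s(x)$ has at most one zero, where it passes from negative to positive. This gives $\Phi_s(A_0)\subset A_s$.

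The zero $\sigma(x)$ exists exactly on the compact cobordism $W=\{G_0\leq0\leq G_1\}$. It is smooth there, with $\grad\sigma=-\grad G_s/\partial_sG_s$, and has no critical points on $\partial W=\sigma^{-1}\{0,1\}$. At a critical point we have $\grad^2\sigma=-\grad^2G_s/\partial_sG_s$, which has at most $k$ nonpositive eigenvalues. This condition is open in the $C^2$ topology, so a small perturbation of $\sigma$ in the interior of $W$ is a Morse function with all indices at most $k$. Hence $\Phi_1^{-1}(A_1)=A_0\cup W$ is a $k$-extension of $A_0$. In the even case $\Phi_s$ is odd, and we perturb $\sigma$ on $W/\pm$.
\end{proof}

\begin{lemma}
\label{lem:minimax}
Let $k\geq1$, and let $g_\tau$, $\tau\geq0$, be a smooth family of functions on $S^{d-1}$ such that
\begin{equation}
\label{eq:rising}
\partial_\tau g_\tau(x)\geq0\quad\mbox{whenever}\quad \grad g_\tau(x)=0,\ \ n_+(g_\tau,x)\geq k.
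\end{equation}
\begin{enumerate}
\item \label{item:mmhom} Suppose that $\{g_\tau\geq\ell\}$ lies in a fixed set $\Omega$ for all $\tau$, and is empty for some $\tau$. Then $H_k(\{g_0\geq b\})\to H_k(\Omega)$ is zero for every $b>\ell$.
\item \label{item:mmind} If the $g_\tau$ are even and $k\leq d-1$, then $\mu_k(g_\tau)$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
For item \ref{item:mmhom}, call $A$ \emph{small} if $A\subset\Omega$ and $H_k(A)\to H_k(\Omega)$ is zero, and let $\mu(g)$ be the infimum of those $y\geq\ell$ for which $\{g\geq y\}$ is small. For item \ref{item:mmind}, call $A$ small if $\ind(A)<k$, and let $\mu=\mu_k$. In both cases $\mu$ is monotone and $1$-Lipschitz. It suffices to show that $\mu(g_\tau)$ is nondecreasing, since in the first case this forces $\mu(g_0)=\ell$.

Fix $\tau$ and $\epsilon>0$, and write $g=g_\tau$ and $\dot g=\partial_\tau g_\tau$. Choose a smooth function $\zeta\geq0$ of $\dot g$ that vanishes on $U=\{\dot g>-\epsilon/2\}$ and satisfies $\dot g\geq-\zeta-\epsilon$. By \eqref{eq:rising} and compactness, there is $h_0>0$ such that for $0\leq h\leq h_0$, every critical point of $g-h\zeta$ outside $U$ has $n_+\leq k-1$.

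We claim that $\mu(g-h\zeta)=\mu(g)$ for these $h$. If not, Sard's theorem gives a common regular value $y$ of $g$ and $g-h\zeta$ with $\mu(g-h\zeta)<y<\mu(g)$. Let $F_s=g-(1-s)h\zeta-y$. Any zero of $\zeta$ is a critical point of $\zeta$, so it cannot be a critical zero of $F_s$, as $y$ is regular for $g$. At a critical zero we therefore have $\partial_sF_s=h\zeta>0$ and $n_+\leq k-1$. By Lemma \ref{lem:morse}, the set $A_1=\{g\geq y\}$ is a $(k-1)$-extension of $\Phi_1(A_0)$, where $A_0$ is small.

In the first case $A_s\subset A_1\subset\Omega$, so $\Phi_1:A_0\to A_1$ is homotopic to the inclusion, and it is surjective on $H_k$. In the second case, an odd map to $S^{k-1}$ extends over antipodal pairs of cells of dimension at most $k-1$. Either way $A_1$ is small, contradicting $y<\mu(g)$.

The claim gives $\mu(g_{\tau+h})\geq\mu(g_\tau)-\epsilon h-O(h^2)$. The continuous function $\mu(g_\tau)$ thus has nonnegative lower right derivative everywhere, so it is nondecreasing.
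\end{proof}

\section{Bars for spherical point clouds}

We first introduce the more general kernels that appear in the argument, and then state and prove Theorem \ref{thm:main}, which contains Theorem A.

\subsection{Zonal kernels and their heat flow}

For a function $\phi$ on $[-1,1]$ and an integer $n\geq1$, let
\[f_\phi(x)=\sum_ia_i\,\phi(x\cdot x_i),\qquad L_n\phi=(1-u^2)\phi''-nu\phi'.\]
The operator $L_n$ is the Laplacian of $S^n$, acting on functions of one coordinate $u$. We denote the mean of such a function over $S^n$ by $\langle\phi\rangle_n$, so that $\omega_k=\langle u_+^t\rangle_k$.

The heat flow $\phi_\tau=e^{\tau L_k}\phi$ is a contraction in the uniform norm, preserves the mean, and converges uniformly to $\langle\phi\rangle_k$. If $\phi$ is smooth then its Gegenbauer coefficients decay faster than any power, so $\phi_\tau(u)$ is smooth on $[-1,1]\times[0,\infty)$. Direct differentiation gives
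\begin{equation}
\label{eq:commute}
(L_n\phi)'=(L_{n+2}-n)\phi',\qquad L_n(u\phi')-u(L_n\phi)'=2\phi''.
\end{equation}
By the first identity and the maximum principle on spheres of higher dimension, the flow preserves each of the conditions $\phi'\geq0$, $\phi''\geq0$, $\phi'''\geq0$, as well as any positive upper bound on $\phi'$.

For $k\geq1$ we need one more constant,
\begin{equation}
\label{eq:defM}
M_k=\max_{0\leq v\leq1}v^t(1-v^2)^{k/2}=\frac{t^{t/2}k^{k/2}}{(t+k)^{(t+k)/2}}.
\end{equation}
The maximum is attained at $v_0=\sqrt{t/(t+k)}$.

\begin{thm}
\label{thm:main}
Let $f$ and $X_b$ be as in \eqref{eq:kde}, with $\sum_ia_i=1$, and let all levels lie in $(0,1)$.
\begin{enumerate}
\item \label{item:threshold} Let $t\geq2$ and $k\geq0$. If $b>\lambda_k$, then $X_b$ has the homotopy type of a finite complex of dimension at most $k$, and $\tilde H_j(X_b)=0$ for $j\geq k$. If $b<\lambda_k$, there is a cloud of $k+2$ equally weighted points with $\tilde H_k(X_b)\neq0$.
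\item \label{item:bars} Let $t\geq2$ and $k\geq1$, and write $\delta=\cos^t\theta$ with $0<\theta<\pi/2$. If $\delta<\lambda_k$, then
\[\frac{\omega_k}{\sin^k\theta}\leq B_k(\delta)\leq\min\left(\frac{M_k}{\sin^k\theta},\ \omega_k+t\cos\theta\right),\]
and $M_k<1.6\,\omega_k$.
\item \label{item:smallt} Let $1<t<2$, $k\geq0$ and $p=2/(2-t)$. For every $\delta$,
\[\delta^p+\big((1-\delta)\omega_k\big)^p\leq B_k(\delta)^p\leq\delta^p+\big(18(1-\delta)\omega_k\big)^p.\]
\item \label{item:index} Let $t>1$ and $k\geq1$. If $\ind(X_b\cap(-X_b))\geq k$, then $b\leq\omega_k$, and every $b<\omega_k$ occurs. The value $b=\omega_k$ occurs exactly when $\dataset$ lies on a great $k$-sphere on which $f$ is constant.
\end{enumerate}
\end{thm}

For $t\geq2$ and $k\geq 1$, the first two items determine both ends of the graph of $B_k$ exactly: it tends to $\lambda_k$ as $\delta\to\lambda_k$, and to $\omega_k$ as $\delta\to0$.

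Item \ref{item:index} is also a statement about bars. If the weighted data is antipodally symmetric, the sets $X_b/\pm$ filter $\R P^{d-1}$, and there is one infinite bar mod $2$ in each degree $k\leq d-1$. Once it is born we have $\ind(X_b)\geq k$, so its birth level is at most $\omega_k$. When $t=2$, this is the elementary fact that the $(k+1)$st principal component carries at most $1/(k+1)$ of the variance.

\subsection{Proof of Theorem \ref{thm:main}}

The dimension $d$ is eliminated by the following observation.

\begin{lemma}
\label{lem:trace}
Let $\phi$ be smooth and convex, and let $P\subset T_xS^{d-1}$ be a subspace of dimension $n$. Then
\[\tr_P\grad^2f_\phi(x)\leq f_{L_n\phi}(x).\]
In particular, if $\phi_\tau$ is a smooth family of convex functions with $\partial_\tau\phi_\tau\geq L_k\phi_\tau$, then $g_\tau=f_{\phi_\tau}$ satisfies \eqref{eq:rising}.
\end{lemma}

\begin{proof}
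Let $u=x\cdot x_i$. The second derivative of $\phi(x\cdot x_i)$ along the geodesic with unit tangent $\xi$ is $\phi''(u)(\xi\cdot x_i)^2-u\phi'(u)$. Sum over an orthonormal basis $\xi_j$ of $P$, and use $\sum_j(\xi_j\cdot x_i)^2\leq1-u^2$. For the last statement, let $P$ be spanned by $k$ eigenvectors with nonnegative eigenvalues.
\end{proof}

\begin{lemma}
\label{lem:vanish}
Let $\phi$ be a convex function on $[-1,1]$, definable in $\R_{\exp}$, with Lipschitz derivative, such that $\phi=0$ on $[-1,0]$ and $\phi(1)=1$. Suppose that
\begin{equation}
\label{eq:supersol}
L_{k+1}\phi\leq C(\Lambda-\phi)
\end{equation}
almost everywhere, for constants $C,\Lambda>0$. If $\Lambda<\ell<1$, then $\{f_\phi\geq\ell\}$ has the homotopy type of a finite complex of dimension at most $k$, and its reduced homology vanishes in degrees $j\geq k$.
\end{lemma}

\begin{proof}
Regard $S^{d-1}$ as the equator of $S^d$, with north pole $o$. For $0\leq s\leq1$, let
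\[x_i(s)=\cos(\pi s/2)\,x_i+\sin(\pi s/2)\,o,\qquad f_s(x)=\sum_ia_i\phi(x\cdot x_i(s)).\]
All the inner products $x_i(s)\cdot x_j(s)=1-\cos^2(\pi s/2)(1-x_i\cdot x_j)$ are nondecreasing in $s$. The function $f_0$ vanishes at the poles and is nondecreasing along meridians toward the equator, so $\{f_0\geq\ell\}\simeq\{f_\phi\geq\ell\}$. The set $\{f_1\geq\ell\}$ is a cap about $o$. By (F2), we can choose $\Lambda<\ell_1<\ell_0<\ell$ such that $\ell_s$ is regular for $f_s$ and $\{f_s\geq\ell_s\}\simeq\{f_s\geq\ell\}$ for $s=0,1$. Extend $\ell_s$ linearly to $[0,1]$.

Extend $\phi$ by zero to the left, and let $\bar\phi$ be its convolution with a smooth probability density supported in $[0,\epsilon]$. Then $\bar\phi$ is smooth, convex, nondecreasing and zero for $u\leq0$, and it tends to $\phi$ in $C^1$ as $\epsilon\to0$. Since $\phi'$ and $\phi''$ are bounded, $\bar\phi$ satisfies \eqref{eq:supersol} up to an error $O(\epsilon)$. Set
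\[F_s(x)=\sum_ia_i\bar\phi(x\cdot x_i(s))-\ell_s.\]
For small $\epsilon$, (F1) shows that $0$ is regular for $F_0$ and $F_1$, that $A_0=\{F_0\geq0\}\simeq\{f_\phi\geq\ell\}$, and that $A_1=\{F_1\geq0\}$ is contractible. Wherever $F_s\geq0$, Lemma \ref{lem:trace} bounds the trace of its Hessian on any $(k+1)$-plane by $C(\Lambda-\ell_1)+O(\epsilon)<0$. Hence $n_+\leq k$ there.

Now let $x$ be a critical point of $F_s$, and put $c_i=a_i\bar\phi'(x\cdot x_i(s))\geq0$. Then $\sum_ic_ix_i(s)=\kappa x$, where $\kappa=\sum_ic_i\,x\cdot x_i(s)$. Since $c_i>0$ implies $x\cdot x_i(s)>0$, either all the $c_i$ vanish, or $\kappa>0$ and
\[\sum_ic_i\,x\cdot\dot x_i(s)=\frac1{2\kappa}\sum_{i,j}c_ic_j\frac{d}{ds}\big(x_i(s)\cdot x_j(s)\big)\geq0.\]
In both cases $\partial_sF_s(x)\geq\ell_0-\ell_1>0$. By Lemma \ref{lem:morse}, the contractible space $A_1$ is a $k$-extension of a copy of $A_0$, so that $\tilde H_j(A_0)\cong H_{j+1}(A_1,\Phi_1(A_0))=0$ for $j\geq k$.

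Finally, Lemma \ref{lem:morse} applied to the family $F_0-2(1-s)$ shows that $A_0$ is a $k$-extension of the empty set.
\end{proof}

The next two lemmas control the heat flow of the kernel. For $0\leq v<1$, define
\[E_v(u)=(1-v^2)^{-k/2}e^{\beta(u-v)},\qquad\beta=\beta(v)=\frac{kv}{1-v^2}.\]

\begin{lemma}
\label{lem:barrier}
We have $E_v(u)\leq(1-u^2)^{-k/2}$ for $|u|<1$, and $u_+^t\leq M_kE_{v_0}(u)$. If $v(\tau)=v(0)e^{-k\tau}$, then $(\partial_\tau-L_k)E_{v(\tau)}\geq0$.
\end{lemma}

\begin{proof}
The function $\log E_v$ is the tangent line at $v$ to the convex function $-\frac k2\log(1-u^2)$. Since $\beta(v_0)=t/v_0$, the function $\log(M_kE_{v_0})$ is the tangent line at $v_0$ to the concave function $t\log u$. This proves the two inequalities. Using $\beta(1-v^2)=kv$ and $kv\beta'(v)=\beta(2\beta v+k)$, we find
\begin{align*}
\partial_\tau E_v/E_v&=-kv\beta'(v)(u-v)=-\beta(2\beta v+k)(u-v),\\
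L_kE_v/E_v&=\beta^2(1-u^2)-k\beta u=-\beta(2\beta v+k)(u-v)-\beta^2(u-v)^2.
\end{align*}
The difference is $\beta^2(u-v)^2$.
\end{proof}

\begin{lemma}
\label{lem:flow}
Let $t\geq2$, $k\geq1$ and $\epsilon>0$. There is a smooth family $g_\tau$ satisfying \eqref{eq:rising}, with $g_0\geq f$, that converges uniformly to a constant at most $\omega_k+\epsilon$. It can be chosen so that for all $\tau$ and all $0<\theta<\pi/2$,
\[f(x)\leq\cos^t\theta\quad\Longrightarrow\quad g_\tau(x)\leq\epsilon+\min\left(\frac{M_k}{\sin^k\theta},\ \omega_k+t\cos\theta\right).\]
\end{lemma}

\begin{proof}
Let $\phi_0(u)$ be the average of $(u+y)_+^t$ against a smooth probability density supported on small positive $y$, chosen so that $\phi_0$ and $\phi_0'$ are within $\epsilon/2$ of $u_+^t$ and its derivative. Since $t\geq2$, the first three derivatives of $\phi_0$ are nonnegative, and so the same holds for $\phi_\tau=e^{\tau L_k}\phi_0$. By Lemma \ref{lem:trace}, the family $g_\tau=f_{\phi_\tau}$ has the properties in the first assertion.

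Consider $Q=(t-1)\phi_\tau'-u\phi_\tau''$. At $\tau=0$ it is an average of the functions equal to $t(t-1)y(u+y)^{t-2}$ for $u>-y$ and zero otherwise, so it is nonnegative. By \eqref{eq:commute},
\[\partial_\tau Q=(L_{k+2}-k)Q+2\phi_\tau''',\]
so $Q\geq0$ for all $\tau$ by the maximum principle. This says that $\phi_\tau'(u)/u^{t-1}$ is nonincreasing for $u>0$, or equivalently that $z\mapsto\phi_\tau(z^{1/t})$ is concave on $[0,1]$. As $\phi_\tau$ is nondecreasing, Jensen's inequality gives
\[g_\tau(x)\leq\sum_ia_i\phi_\tau\big((x\cdot x_i)_+\big)\leq\phi_\tau\big(f(x)^{1/t}\big)\leq\phi_\tau(\cos\theta).\]

By Lemma \ref{lem:barrier} and the maximum principle, $\phi_\tau\leq M_kE_{v(\tau)}+\epsilon$ with $v(0)=v_0$. This gives the first bound. The second follows from $\phi_\tau'\leq t+\epsilon/2$ together with $\phi_\tau(0)\leq\langle\phi_\tau\rangle_k\leq\omega_k+\epsilon/2$, which holds by convexity.
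\end{proof}

The last lemma estimates the density produced by a round sphere of angular radius $\theta$.

\begin{lemma}
\label{lem:round}
Let $t\geq2$, $k\geq1$ and $0\leq\cos\theta<v_0$, with $\theta\in(0,\pi/2]$. Define $s\in(0,\pi/2]$ by $\cos s=\cos\theta/v_0$. Then
\begin{equation}
\label{eq:round}
\sin^k\theta\,\big\langle(\cos\theta\cos s+u\sin\theta\sin s)_+^t\big\rangle_k\geq\omega_k.
\end{equation}
Moreover, $\omega_k\leq M_k<1.6\,\omega_k$.
\end{lemma}

\begin{proof}
Let $w=v_0\sin s/\sin\theta$. Then $(1-w^2)\sin^2\theta=1-v_0^2$, so $0<w\leq v_0$. The substitution $u=(z+w)/(1+wz)$ gives
\begin{align*}
(1-u^2)^{k/2-1}du&=(1-w^2)^{k/2}(1+wz)^{-k}(1-z^2)^{k/2-1}dz,\\
\cos\theta\cos s+u\sin\theta\sin s&=v_0\,\frac{1+(1+k/t)wz}{1+wz}.
\end{align*}
The left side of \eqref{eq:round} is therefore $M_k\langle H(wz)\rangle_k$, where
\[H(y)=\big(1+(1+k/t)y\big)_+^t\,(1+y)^{-t-k}.\]
Where $H$ is positive, its logarithmic derivative has the sign of $-y$. Hence $H(v_0z)\leq H(wz)\leq1$. The case $\theta=\pi/2$, in which $w=v_0$, shows that $M_k\langle H(v_0z)\rangle_k=\omega_k$. This proves \eqref{eq:round} and $\omega_k\leq M_k$.

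Next let $J(x)=\Gamma(x+\frac12)(e/x)^x$. This function is increasing, since $(\log\Gamma)'(x+\frac12)>\log x$, and it tends to $\sqrt{2\pi}$. From \eqref{eq:constants} and \eqref{eq:defM},
\[\frac{M_k}{\omega_k}=\frac{2\sqrt\pi\,J(\frac{t+k}2)}{J(\frac t2)J(\frac k2)}\leq\frac{2\sqrt\pi\sqrt{2\pi}}{J(1)J(\frac12)}=\frac{4\sqrt\pi}{e^{3/2}}<1.6.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The examples for the first three items lie in $S^{k+1}$, with poles $\pm o$. They all use the following criterion.
\begin{itemize}
\item[($*$)] If $f(\pm o)<\delta\leq b$, and $f\geq b$ on some parallel $\Sigma=\{x\cdot o=\cos s\}$, then $\tilde H_k(X_b)\to\tilde H_k(X_\delta)$ is nonzero.
\end{itemize}
This holds because the composite $\Sigma\subset X_b\subset X_\delta\subset S^{k+1}-\{\pm o\}$ is a homotopy equivalence.

\medskip
\emph{Item \ref{item:threshold}.} Let $u_0=\sqrt{(t-1)/(t+k)}$, so that $\lambda_k=u_0^t$. For $u>0$ and $t\geq2$, Young's inequality gives $tu_0^2u^{t-2}\leq(t-2)u^t+2u_0^t$, and therefore
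\[L_{k+1}u^t=(t+k)(tu_0^2u^{t-2}-tu^t)\leq2(t+k)(\lambda_k-u^t).\]
Thus $\phi=u_+^t$ satisfies \eqref{eq:supersol} with $\Lambda=\lambda_k$, and Lemma \ref{lem:vanish} proves the first statement.

For the second we use the regular simplex, whose Gaussian version is studied in \cite{EFR}. Let $\xi_0,\dots,\xi_{k+1}$ be the vertices of one inscribed in the equator $S^k$, and let $x_i=\cos\theta\,o+\sin\theta\,\xi_i$, with equal weights and $\cos^t\theta=b$. The $\xi_i$ have mean zero and covariance $I/(k+1)$, so
\[f(o)=b,\qquad\grad f(o)=0,\qquad\grad^2f(o)=tb\left(\frac{t-1}{k+1}\tan^2\theta-1\right)I.\]
The Hessian is positive definite exactly when $b<\lambda_k$. In that case $f>b$ on a small parallel about $o$. After increasing $\theta$ slightly this remains true, while $f(o)<b$ and $f(-o)=0$. Now apply ($*$) with $\delta=b$.

\medskip
\emph{Item \ref{item:bars}.} Let $m$ denote the stated upper bound, and let $b\geq\delta$ satisfy $b>m$. Choose $\epsilon>0$ and $\ell$ with $m+\epsilon<\ell<b$, and take $g_\tau$ from Lemma \ref{lem:flow}. Then $\{g_\tau\geq\ell\}\subset X_\delta$ for all $\tau$. This set is empty for large $\tau$, because $m\geq\omega_k$. Since $X_b\subset\{g_0\geq b\}$, item \ref{item:mmhom} of Lemma \ref{lem:minimax} shows that $H_k(X_b)\to H_k(X_\delta)$ is zero.

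For the lower bound, item \ref{item:threshold} gives $B_k(\delta)\geq\delta$, so it suffices to realize each $b$ with $\delta<b<\omega_k/\sin^k\theta$. Choose $\theta'\in(\theta,\pi/2)$ with $b<\omega_k/\sin^k\theta'$, and note that $\cos\theta'<u_0<v_0$. By Lemma \ref{lem:round}, the uniform measure on the parallel at angle $\theta'$ from $o$ has kernel density greater than $b$ on some parallel $\Sigma$. The same is true of a sufficiently fine discretization of that measure, for which $f(o)=\cos^t\theta'<\delta$ and $f(-o)=0$. Apply ($*$).

\medskip
\emph{Item \ref{item:smallt}.} For the lower bound, fix positive numbers $\alpha<\delta$ and $\omega<\omega_k$. Choose a point cloud on the equator $S^k$ whose estimator is at least $\omega$ there. Multiply its weights by $1-\alpha$, and add the point $o$ with weight $\alpha$. Then $f(o)=\alpha$ and $f(-o)=0$, while on the parallel at angle $s\in(0,\pi/2)$,
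\[f\geq\alpha\cos^ts+(1-\alpha)\,\omega\sin^ts.\]
Since $1/p+t/2=1$, the equality case of H\"older's inequality shows that the maximum of the right side is $(\alpha^p+(1-\alpha)^p\omega^p)^{1/p}$. This exceeds $\delta$ when $\alpha$ is close to $\delta$. Apply ($*$), and let $\alpha\to\delta$ and $\omega\to\omega_k$.

For the upper bound, we round off the kernel near zero. Given $0<r\leq1$, let $\gamma=r^t/p$, and define $\phi$ by
\[(1-\gamma)\phi(u)=\begin{cases}\frac t2r^{t-2}u_+^2&u\leq r,\\u^t-\gamma&u\geq r.\end{cases}\]
This function is convex and $C^1$, with $\phi(1)=1$. The difference $(1-\gamma)\phi-u_+^t$ is nonincreasing, and the ratio $\phi/u^t$ is increasing on $(0,1]$, so
\begin{equation}
\label{eq:sandwich}
\frac{u_+^t-\gamma}{1-\gamma}\leq\phi\leq u_+^t.
\end{equation}
We have $\phi''\leq2r^{t-2}$, because $1-\gamma\geq t/2$. We also have $u\phi'\geq\phi$ and $1-u^2\leq2(1-u_+^t)\leq2(1-\phi)$. Hence
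\[L_{k+1}\phi\leq4r^{t-2}(1-\phi)-(k+1)\phi,\]
which is \eqref{eq:supersol} with $\Lambda/(1-\Lambda)=4r^{t-2}/(k+1)$.

Put $R=(1-\delta)/\delta$ and $z=5R(k+1)^{-t/2}$, and suppose first that $z\leq1$. Then we may take $r^{2-t}=5R/(k+1)\leq1$, which makes $\Lambda<\delta$. By Lemma \ref{lem:vanish}, $\tilde H_k(\{f_\phi\geq\delta\})=0$. By \eqref{eq:sandwich}, this set lies between $X_b$ and $X_\delta$ whenever $b\geq\delta+\gamma(1-\delta)$. Using $t/(2-t)=p-1=tp/2$, we obtain
\begin{equation}
\label{eq:shortbar}
B_k(\delta)\leq\delta(1+\gamma R)=\delta\left(1+\frac{z^p}{5p}\right).
\end{equation}
It follows that $B_k(\delta)^p\leq\delta^pe^{z^p/5}\leq\delta^p+(\delta z)^p$, where $\delta z=5(1-\delta)(k+1)^{-t/2}$.

If $z>1$, let $\delta_0>\delta$ be the level at which $z=1$. A class that lives from $b>\delta_0$ down to $\delta$ is alive at $\delta_0$. So \eqref{eq:shortbar} and $p>2$ give
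\[B_k(\delta)\leq1.1\,\delta_0=5.5(1-\delta_0)(k+1)^{-t/2}.\]
In both cases, $(B_k(\delta)^p-\delta^p)^{1/p}\leq5.5(1-\delta)(k+1)^{-t/2}$. Writing a standard Gaussian vector in polar coordinates shows that $\langle|u|\rangle_k\geq\sqrt{2/(\pi(k+1))}$, and so
\[\omega_k\geq\tfrac12\langle|u|\rangle_k^t\geq\pi^{-1}(k+1)^{-t/2}.\]
The bound follows, since $5.5\pi<18$.

\medskip
\emph{Item \ref{item:index}.} Let $\phi=|u|^t/2$, $\phi_\tau=e^{\tau L_k}\phi$ and $g_\tau=f_{\phi_\tau}$. Then $g_0(x)=(f(x)+f(-x))/2$ is at least $b$ on $A=X_b\cap(-X_b)$, so $\ind(A)\geq k$ implies $b\leq\mu_k(g_0)$. The function $\mu_k(g_\tau)$ is nondecreasing: for a smooth even convex kernel this follows from Lemmas \ref{lem:minimax} and \ref{lem:trace}, and it passes to uniform limits of kernels. Since $g_\tau\to\omega_k$, we conclude that $b\leq\omega_k$. Conversely, a sufficiently fine discretization of the uniform measure on $S^k$ has $X_b=S^k$ for any given $b<\omega_k$.

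Now suppose that $b=\omega_k$. Expanding the even function $\phi$ in spherical harmonics, we have, uniformly as $\tau\to\infty$,
\[\phi_\tau(u)=\omega_k+Ce^{-2(k+1)\tau}\left(u^2-\frac1{k+1}+o(1)\right).\]
Here $C>0$, because $\phi$ is a strictly increasing function of $u^2$, and so is positively correlated with it. Let $\sigma_0\geq\sigma_1\geq\cdots\geq0$ be the eigenvalues of $\sum_ia_ix_ix_i^{T}$. Then
\[\omega_k\leq\mu_k(g_\tau)=\omega_k+Ce^{-2(k+1)\tau}\left(\sigma_k-\frac1{k+1}+o(1)\right),\]
so that $\sigma_k\geq1/(k+1)$. The eigenvalues sum to one, so $\dataset$ spans a subspace $V$ of dimension $k+1$.

Projecting to $V$ and normalizing does not decrease $f$, so it defines an odd map from $A$ to $A\cap S(V)$, where $S(V)$ is the unit sphere of $V$. A proper closed symmetric subset of $S(V)$ has index less than $k$. Hence $f\geq\omega_k$ on all of $S(V)$, and since its mean there is $\omega_k$, it is constant. The converse follows from the Borsuk--Ulam theorem.
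\end{proof}

\section{Applications}
\label{sec:app}

We give two consequences, one for the size of alpha complexes and one for Euclidean data.

\subsection{The number of vertices of an alpha complex}

Recall that $\Alpha(S,r)$ is homotopy equivalent to the union of the Euclidean balls of radius $r$ about the points of $S$, compatibly with increasing $r$ \cite{EH}.

\begin{prop}
\label{prop:alpha}
Let $S\subset\R^d$ be finite, let $k\geq1$, and let $0<r<r'$. If the map $H_k(\Alpha(S,r))\to H_k(\Alpha(S,r'))$ is nonzero, then $\#S\geq(r'/r)^k$.
\end{prop}

\begin{proof}
First suppose that $S\subset S^{d-1}$ and $r'<1$, and let $N=\#S$. Let $U(r)$ be the union of the caps $\{x\cdot y\geq\sqrt{1-r^2}\}$ for $y\in S$. The ray through $x\in S^{d-1}$ meets the ball about $y$ exactly when $x$ lies in the corresponding cap, and the intersection is then an interval containing $\sqrt{1-r^2}\,x$. So radial projection is a homotopy equivalence from the union of balls to $U(r)$, and $H_k(U(r))\to H_k(U(r'))$ is nonzero.

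Let $v(\tau)=\sqrt{1-r^2}\,e^{-k\tau}$ and $g_\tau(x)=\sum_{y\in S}E_{v(\tau)}(x\cdot y)$. By Lemmas \ref{lem:trace} and \ref{lem:barrier}, this family satisfies \eqref{eq:rising}. Since $E_v$ is increasing in $u$, we have $g_0\geq r^{-k}$ on $U(r)$, and $g_\tau\leq N(r')^{-k}$ outside $U(r')$. Also $g_\tau\to N$ uniformly. If there were a number $\ell$ with $N(r')^{-k}<\ell<r^{-k}$, then item \ref{item:mmhom} of Lemma \ref{lem:minimax} with $\Omega=U(r')$ would give a contradiction.

A general $S$ can be moved by less than $\epsilon$ onto a sphere of very large radius in $\R^{d+1}$. The new set has a class that persists from $r+\epsilon$ to $r'-\epsilon$. Rescale, apply the first case, and let $\epsilon\to0$.
\end{proof}

To see that the bound is nearly attained, take $R$ slightly larger than $r'$, and choose $S$ on the sphere of radius $R$ in $\R^{k+1}$ so that the caps of angular radius $\arcsin(r/R)$ cover it. The balls of radius $r$ then contain a concentric sphere, while those of radius $r'$ miss the center. By the covering theorem of \cite{BW}, this can be done with $(R/r)^k$ points, up to a factor polynomial in $k$.

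\subsection{Gaussian kernels}

The corresponding statement for the estimators of \cite{CC} is a limiting case.

\begin{prop}
Let $f(x)=\sum_ia_i\exp(-\lVert x-x_i\rVert^2/2h^2)$ on $\R^d$, with $\sum_ia_i=1$. Suppose that $\tilde H_k(\{f\geq b\})\to\tilde H_k(\{f\geq\delta\})$ is nonzero, where $0<\delta<b$. Then $b\leq e^{-(k+1)/2}$, and this constant is best possible. If $k\geq1$, then also
\[b\leq\left(\frac{k}{2e\log(1/\delta)}\right)^{k/2}.\]
\end{prop}

\begin{proof}
Identify $\R^d$ with an open hemisphere of $S^d$ by normalizing the vector $(x,h\sqrt t)$, and let $f_t$ be the estimator \eqref{eq:kde} of the image of the data. As $t\to\infty$, we have $f_t\to f$ uniformly on compact sets, and the super-level sets of $f_t$ at a fixed positive level remain in a bounded part of $\R^d$. For $\delta<\delta'<b'<b$ and large $t$, it follows that
\[\{f\geq b\}\subset\{f_t\geq b'\}\subset\{f_t\geq\delta'\}\subset\{f\geq\delta\}.\]
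Apply items \ref{item:threshold} and \ref{item:bars} of Theorem \ref{thm:main} to the middle inclusion. The two bounds follow from $\lambda_k\to e^{-(k+1)/2}$, $t^{k/2}M_k\to(k/e)^{k/2}$ and $t(1-(\delta')^{2/t})\to2\log(1/\delta')$, on letting $b'\to b$ and $\delta'\to\delta$.

For sharpness, take equal weights on a regular simplex of circumradius $Rh$ in $\R^{k+1}$. The Hessian of $f$ at the center is a positive multiple of $(R^2-k-1)I$. For $R^2>k+1$ the center is a strict local minimum of height $e^{-R^2/2}$, which produces a class of degree $k$ just above that level.
\end{proof}

\subsection{Further questions}

Items \ref{item:bars} and \ref{item:smallt} of Theorem \ref{thm:main} are sharp only up to the stated constants, and we have not decided the borderline case $b=\lambda_k$ of item \ref{item:threshold}. For $t\geq2$, it is natural to ask whether $B_k(\cos^t\theta)$ is exactly the maximum density of the uniform measure on a round $k$-sphere of radius $\theta$. One can also ask for the highest level at which a prescribed homotopy type occurs. For the torus, Theorem \ref{thm:main} gives the upper bound $\lambda_2$, and we do not know the true value.

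\end{document}
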